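\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}_n}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\by}{\mathbf{y}}

\title{Optimal Inference on Treatment Effects with Many Weak Instruments and More Controls than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
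We determine how accurately a treatment effect can be estimated from $n$ observations with $K$ instruments and $p\asymp n$ controls, when no coefficient vector is sparse and no covariance matrix is known. For $n\lesssim K\le n^2$ and $p/n$ bounded away from one, the minimax error has exact order $\min\{1,n^{1-a}K^{a/2}/\mu^2\}$, where $\mu^2$ is the concentration parameter. Here $a=1$ if $p<n$. If $p>n$, then $a<1$ is the exponent that Lu (2026) found for exogenous regression. Dense controls therefore raise the threshold for consistent estimation from $\mu^2\gg\sqrt K$ to $\mu^2\gg n^{1-a}K^{a/2}$, and they rule out root-$n$ inference. We also give the rate for $K\ll n$. The rate is attained by a two-step estimator that adapts to the strength of the instruments. It requires only fourth-moment conditions and allows heteroskedasticity, a nonlinear first stage, and regressors without independent components. The associated confidence set is valid at every instrument strength and has length of optimal order.
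\end{abstract}

\section{Introduction}

Instrumental variables (IV) estimates of treatment effects are often computed from data with many controls and many instruments. Controls are added to make the exclusion restriction credible, instruments are added to gain precision, and either list can be longer than the sample. Under sparsity, variable selection leads to root-$n$ inference \citep{BCCH,CHS}. This paper asks what can be achieved when nothing is sparse.

Let $n$, $K$ and $p$ be the numbers of observations, instruments and controls, and let $\mu^2$ be the concentration parameter. With few controls, consistent estimation is possible if $\mu^2/\sqrt K\to\infty$ \citep{CS,CSHNW}, and \citet{MS} show that this condition is necessary. Ridge regularization accommodates $K>n$ \citep{HK,DKM}. Proportionally many controls are treated by \citet{An} and \citet{KMWZ}, in both cases with $K+p<n$.

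\citet{CFGG}, henceforth CFGG, allow both $K$ and $p$ to exceed $n$. They propose a split-sample ridge estimator, and their main result (Theorem 2) states that it is root-$n$ consistent and asymptotically normal under homoskedasticity and strong identification. However, their proofs use a positive lower bound on the eigenvalues of the sample covariance matrix of the controls. No such bound holds when $p$ exceeds the size of the second subsample.

The closest result for $p>n$ is due to \citet{Lu}. He considers a coefficient in a dense exogenous regression, with regressors built from independent components, independent homoskedastic errors, and moments of all orders. The minimax error there is $n^{-a/2}$, where $a<1$ depends on $p/n$ and on the bound for the condition number of the design. That model has no instruments, so the roles of $K$ and $\mu^2$ are left open.

Our contribution is the joint answer. We show that the minimax error for the treatment effect is
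\begin{equation}\label{eq:intro}
\min\Bigl\{1,\ \frac{n^{(1-a)/2}}{\mu}+\frac{n^{1-a}K^{a/2}}{\mu^2}\Bigr\},
\end{equation}
with $a=1$ when $p<n$. The bounds match up to constants for $n\lesssim K\le n^2$, the high-dimensional range considered by CFGG, where the second term dominates. They also match up to constants for $\log^5n\le K\le n/\log^4n$, and up to a logarithmic factor in between. Thus the identification threshold is a weighted geometric mean of $\sqrt K$ and $n$. The lower bound holds in Gaussian homoskedastic models. The upper bound needs only moment conditions, so it extends the result of \citet{Lu} even when the treatment is exogenous.

The estimator replaces the inverse covariance matrix of the controls by a polynomial and estimates the result without bias by a U-statistic. This idea comes from \citet{KV} and \citet{CLM}; see also \citet{RLTV}. Our polynomials are truncations of the extremal functions of \citet{Lu}. The proofs add two arguments. The first is a variance bound for U-statistics of logarithmic order that is accurate enough to give the optimal rate, with no logarithmic loss. The second is a conjugate prior under which the joint law of the controls, the instruments and the outcomes has a closed form.

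For inference we invert a statistic of Anderson--Rubin type. The coverage guarantee is uniform and rests on the variance bound. We do not derive a limit distribution.

Section \ref{sec:model} sets up the model and Section \ref{sec:est} defines the estimator. The upper and lower bounds are in Section \ref{sec:theory}, and confidence sets are in Section \ref{sec:inf}. Section \ref{sec:concl} lists open questions. Proofs are in the Appendix.

\section{Model}\label{sec:model}

We observe an outcome $y_i$, a scalar treatment $d_i$, controls $X_i\in\R^p$ and excluded instruments $Z_i\in\R^K$, with
\begin{equation}\label{eq:model}
y_i=\alpha d_i+\gamma_x^\top X_i+\epsilon_i,\qquad \E[X_i\epsilon_i]=0,\qquad \E[Z_i\epsilon_i]=0 .
\end{equation}
No form is imposed on the first stage. Put $V=(X^\top,Z^\top,d,y)^\top$ and $S=\E[VV^\top]$. Subscripts denote blocks of $S$, and $\Sigma=S_{XX}$. The residualized instrument is $W=Z-S_{ZX}\Sigma^{-1}X$. For a linear combination $\xi$ of $d$ and $y$, define
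\begin{equation}\label{eq:theta}
\theta(\xi)=\E[W\xi]=S_{Z\xi}-S_{ZX}\Sigma^{-1}S_{X\xi}.
\end{equation}
Then \eqref{eq:model} holds for some $\gamma_x$ if and only if $\theta(y)=\alpha\theta(d)$.

We measure the strength of the instruments by
\[
\kappa=\|\theta(d)\|^2,\qquad \mu^2=n\kappa .
\]
If the first stage is linear with coefficient $\pi_z$ on $Z$, then $\theta(d)=\Sigma_W\pi_z$, where $\Sigma_W=\E[WW^\top]$. When the eigenvalues of $\Sigma_W$ are bounded above and below, as in CFGG, $\mu^2$ has the same order as the usual concentration parameter $n\pi_z^\top\Sigma_W\pi_z$.

Let $\tau=p/n$, and scale the controls so that the eigenvalues of $\Sigma$ lie in $[\ell,1]$, where $0<\ell<1$. If $\tau<1$, set $a=1$. If $\tau>1$, set
\[
\lambda_\pm=(\sqrt\tau\pm1)^2,\qquad \eta=\frac{\tau\ell}{1-\ell}-\ell,
\]
and
\begin{equation}\label{eq:a}
a=\frac{\mathcal J(0)}{\mathcal J(\lambda_-)}\in(0,1),\qquad
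\mathcal J(\lambda)=\int_{-\eta}^{\lambda}\frac{dx}{\sqrt{(x+\eta)(\lambda_--x)(\lambda_+-x)}} .
\end{equation}
This is the exponent of \citet{Lu} in a different coordinate. In terms of $\kappa$, the rate \eqref{eq:intro} is
\[
r_n(K,\kappa)=\min\Bigl\{1,\ \frac{n^{-a/2}}{\sqrt\kappa}+\frac{(\sqrt K/n)^a}{\kappa}\Bigr\},\qquad r_n(K,0)=1 .
\]

\section{The estimator}\label{sec:est}

When $\kappa>0$, we have $\alpha=\theta(d)^\top\theta(y)/\theta(d)^\top\theta(d)$. It would be convenient to estimate the two factors of each inner product on separate halves of the sample. But halving the sample doubles $\tau$, which lowers the exponent $a$ whenever $2\tau>1$. We therefore use the full sample for both factors.

Write $\|h\|_\varrho=\max_{|x|\le\varrho}|h(x)|$, with $x$ complex and
\[
\varrho=\max\{\sqrt\tau,\ 1-\ell+\ell\sqrt\tau\}.
\]
Let $C_0$ be the moment bound in Section \ref{sec:ass}. For each $b\in(0,1]$, Lemma \ref{lem:poly} constructs a real polynomial $h_b$ of degree at most $C\log(e/b)$ such that
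\begin{equation}\label{eq:h}
\max_{0\le x\le1-\ell}\Bigl|h_b(x)-\frac1{1-x}\Bigr|\le\frac{b}{16C_0},\qquad \|h_b\|_\varrho\le Cb^{1-1/a}.
\end{equation}
The first inequality will control the bias and the second the variance. We approximate \eqref{eq:theta} by
\[
\theta_b(\xi)=S_{Z\xi}-S_{ZX}\,h_b(I-S_{XX})\,S_{X\xi},
\]
which is a polynomial in the entries of $S$.

Any such polynomial $\Theta$ of degree at most $n$ has an unbiased estimator $\U[\Theta]$. It is obtained by replacing each monomial $\prod_{m\le k}S_{j_ml_m}$ by the average of $\prod_{m\le k}V_{i_m,j_m}V_{i_m,l_m}$ over all distinct observations $i_1,\dots,i_k$. Define
\[
b_0=(\sqrt K/n)^{a/2},\qquad \mathcal B=\{2^jb_0:j=0,1,\dots\}\cap(0,1],\qquad b'=\max\{b_0^2/b,\ n^{-a/2}\},
\]
so that $b'\le b_0\le b$ for $b\in\mathcal B$. Our basic statistic, which is linear in $\xi$, is
\[
T_b(\xi)=\U\bigl[\theta_b(d)^\top\theta_{b'}(\xi)\bigr].
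\]
The two factors are approximated to different accuracies. The first only has to remain correlated with $\theta(d)$, so $b$ can be of order $\sqrt\kappa$. The second carries the exclusion restriction, and its error $b'$ enters the bias directly.

The estimator has two steps. The first estimates the strength of the instruments: $\widehat b$ is the largest $b\in\mathcal B$ with $b^2\le T_{b_0}(d)$, and $\widehat b=b_0$ if there is none. The second computes
\begin{equation}\label{eq:est}
\widehat\alpha=T_{\widehat b}(y)/T_{\widehat b}(d),
\end{equation}
truncated to $[-1,1]$ and set to zero if the denominator vanishes. The procedure uses $\ell$ and $C_0$, but not $\kappa$. Direct evaluation takes $n^{O(\log n)}$ operations; our purpose here is to establish what accuracy is attainable.

\section{Theoretical results}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

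\subsection{Assumptions}\label{sec:ass}

Fix $\ell\in(0,1)$, $C_0\ge3$ and a compact set $\mathcal T\subset(0,1)\cup(1,\infty)$. Unless stated otherwise, constants and the meaning of ``$n$ large'' depend only on these three objects.

\begin{assumption}\label{as:model}
The vectors $V_1,\dots,V_n$ are i.i.d.\ and satisfy \eqref{eq:model} with $|\alpha|\le1$.
\end{assumption}

Any other fixed bound on $\alpha$ reduces to this one by rescaling $y$.

\begin{assumption}\label{as:eig}
$\ell I\preceq\Sigma\preceq I$ and $\|S_{ZZ}\|\le C_0$.
\end{assumption}

After scaling, this follows from the eigenvalue conditions of CFGG. The instruments may be collinear.

\begin{assumption}\label{as:mom}
$\E d^4\le C_0$ and $\E y^4\le C_0$. Moreover, $\widetilde Z=(X^\top,Z^\top)^\top$ satisfies $\Var(\widetilde Z^\top M\widetilde Z)\le C_0\|M\|_F^2$ for every matrix $M$.
\end{assumption}

CFGG do not list a condition of this kind. For a suitable $C_0$, the variance condition holds if $\widetilde Z$ is a bounded linear transformation of independent centered variables with bounded fourth moments. It also holds under a Poincar\'e inequality, with no independence. The conditional variances of the errors are unrestricted.

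\begin{assumption}\label{as:dim}
$p/n\in\mathcal T$ and $\log^5n\le K\le n^2$.
\end{assumption}

A shorter list of instruments can be padded with zeros. For $K\ge n^2$ consistent estimation is impossible, by Theorem \ref{thm:lower} applied to $n^2$ instruments and additional independent noise instruments.

\subsection{Asymptotic results}

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for $n$ large and every distribution satisfying Assumptions \ref{as:model}--\ref{as:dim},
\[
\Pr\bigl\{|\widehat\alpha-\alpha|>C_\delta\,r_n(K,\kappa)\bigr\}\le\delta .
\]
\end{theorem}

The next theorem shows that this rate cannot be improved. Fix any $c_K>0$ and put
\[
K_0=K\ \text{ if }K\ge c_Kn,\qquad K_0=\min\{K,\lfloor n/\log^4n\rfloor\}\ \text{ otherwise.}
\]

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:dim} hold, and allow the constants to depend also on $c_K$. There are $c,c_0>0$ such that, for $n$ large and all $\kappa_0\in(0,c_0]$,
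\[
\inf_{\widetilde\alpha}\ \sup_{\mathcal G(\kappa_0)}\ \Pr\bigl\{|\widetilde\alpha-\alpha|\ge c\,r_n(K_0,\kappa_0)\bigr\}\ge\frac13 .
\]
The infimum is over all estimators, and $\mathcal G(\kappa_0)$ is the set of centered Gaussian laws that satisfy Assumptions \ref{as:model}--\ref{as:mom}, $cI\preceq S\preceq I$ and $\kappa\ge\kappa_0$.
\end{theorem}

Since $n^{-a}\le(\sqrt K/n)^a$, the two theorems give the identification threshold.

\begin{corollary}\label{cor:thr}
Let Assumption \ref{as:dim} hold, with $K\ge c_Kn$ or $K\le n/\log^4n$, and let $0<\kappa_n\le c_0$. Over the distributions that satisfy Assumptions \ref{as:model}--\ref{as:mom} and $\kappa\ge\kappa_n$, the minimax rate is $r_n(K,\kappa_n)$. A uniformly consistent estimator exists if and only if
\[
\frac{n\kappa_n}{n^{1-a}K^{a/2}}\to\infty .
\]
\end{corollary}

For example, $\tau=2$ and $\ell=1/2$ give $a\approx0.78$. With $K\asymp n$, the concentration parameter must then exceed about $n^{0.61}$, compared with $n^{0.5}$ when $p<n$. With strong instruments the best error is about $n^{-0.39}$.

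\begin{remark}
Take $K\asymp n$ and $\kappa$ bounded away from zero, as in CFGG. For every $\tau<1$, Theorem \ref{thm:upper} gives the root-$n$ rate without homoskedasticity or a linear first stage. For $\tau>1$, no estimator has that rate. Indeed, every law in $\mathcal G(\kappa_0)$ has homoskedastic errors, a linear first stage, coefficients of bounded norm and well-conditioned covariance matrices. For any estimator $\widetilde\alpha$, Theorem \ref{thm:lower} yields a sequence of such laws along which $\sqrt n(\widetilde\alpha-\alpha)$ is not bounded in probability.
\end{remark}

\begin{remark}
If $d$ is exogenous and its residual variance given $X$ is bounded below, take $Z=d$ and pad with zeros. Theorem \ref{thm:upper} then gives the rate $n^{-a/2}$ of \citet{Lu}, in probability, under Assumption \ref{as:mom} in place of his independence and moment conditions.
\end{remark}

\section{Inference}\label{sec:inf}

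For a critical value $q$, define the interval
\[
\mathcal C(q)=\bigl\{\alpha_0\in[-1,1]:\ |T_{\widehat b}(y)-\alpha_0T_{\widehat b}(d)|\le q\,\widehat b\,\widehat b'\bigr\}.
\]

\begin{theorem}\label{thm:ci}
For every $\delta\in(0,1)$ there are constants $q_\delta$ and $C_\delta$ such that, for $n$ large and every distribution satisfying Assumptions \ref{as:model}--\ref{as:dim}, including those with $\kappa=0$,
\[
\Pr\bigl\{\alpha\in\mathcal C(q_\delta)\ \text{ and }\ \operatorname{diam}\mathcal C(q_\delta)\le C_\delta\,r_n(K,\kappa)\bigr\}\ge1-\delta .
\]
Conversely, in the setting of Theorem \ref{thm:lower}, consider any confidence set with coverage at least $1-\delta$ on $\mathcal G(\kappa_0)$. The supremum over $\mathcal G(\kappa_0)$ of the probability that its diameter is at least $c\,r_n(K_0,\kappa_0)$ is at least $1/3-\delta$.
\end{theorem}

Hence robustness to weak identification costs at most a constant factor in length whenever $K_0=K$ and $\kappa_0\le c_0$. The critical value comes from Chebyshev's inequality and is conservative. Replacing it by any sequence $q_n\to\infty$ gives coverage that tends to one uniformly.

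\section{Conclusion}\label{sec:concl}

When dense controls outnumber the observations, the many-instrument noise level $\sqrt K/n$ is replaced by its $a$-th power, with $a<1$. This determines both the minimax rate and the threshold for identification. Four questions remain open: the limit distribution of $\widehat\alpha$, a practical algorithm with the same guarantees, the boundary $p/n\to1$, and the logarithmic factors when $K$ is very small or slightly below $n$.

\appendix
\section{Appendix}

Each theorem is proved first, and the lemmas it uses follow. Throughout, $n$ is large and constants may change from line to line.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Put $\xi_0=y-\alpha d$, so that $\theta(\xi_0)=0$. The assumptions give $\sqrt\kappa\le C_0$ and $\|S_{ZX}\|\|S_{X\xi}\|\le C_0$ for $\xi\in\{d,y\}$. By \eqref{eq:h},
\[
\|\theta_b(d)-\theta(d)\|\le b/16,\qquad \|\theta_b(\xi_0)\|\le b/8 .
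\]
Hence, for $b\in\mathcal B$,
\begin{equation}\label{eq:bias}
|\E T_b(\xi_0)|\le(\sqrt\kappa+b)b',\qquad |\E T_b(d)-\kappa|\le\sqrt\kappa\,b/8+b^2/256 .
\end{equation}
Apply Lemma \ref{lem:var} with $H_1\le Cb^{1-1/a}$ and $H_2\le Cb'^{\,1-1/a}$. Since $b\ge b'\ge n^{-a/2}$, both $H_1/\sqrt n$ and $H_2/\sqrt n$ are at most $Cb'$. Since $bb'\ge b_0^2$, we have $H_1H_2\sqrt K/n\le Cbb'$. Therefore
\begin{equation}\label{eq:sd}
\sd T_b(\xi)\le C(\sqrt\kappa+b)b',\qquad \xi\in\{d,\xi_0\}.
\end{equation}

Let $\bar b=\max\{\sqrt\kappa,b_0\}$. By \eqref{eq:bias}, \eqref{eq:sd} and Chebyshev's inequality, there is $M_\delta\ge1$ such that $|T_{b_0}(d)-\kappa|\le M_\delta\bar bb_0$ with probability at least $1-\delta/2$. Consider this event. If $\sqrt\kappa\ge2M_\delta b_0$, then $T_{b_0}(d)\in[\kappa/2,3\kappa/2]$, and so $\sqrt\kappa/(3C_0)\le\widehat b\le2\sqrt\kappa$. Otherwise $b_0\le\widehat b\le C_\delta b_0$. In both cases $\widehat b$ lies in the nonrandom set $\mathcal B\cap[\bar b/C_\delta,C_\delta\bar b]$, whose cardinality is bounded in terms of $\delta$.

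Now apply Chebyshev's inequality and a union bound over that set. With probability at least $1-\delta$, the preceding event holds and
\begin{equation}\label{eq:event}
|T_{\widehat b}(\xi_0)|\le q_\delta\widehat b\,\widehat b',\qquad
|T_{\widehat b}(d)-\kappa|\le\sqrt\kappa\,\widehat b/8+\widehat b^2/256+q_\delta\widehat b\,\widehat b'
\end{equation}
for a constant $q_\delta$. Let $M_\delta'=\max\{2M_\delta,10q_\delta\}$. If $\sqrt\kappa\ge M'_\delta b_0$, then $\widehat b\le2\sqrt\kappa$ and $\widehat b'\le b_0$ give
\begin{equation}\label{eq:den}
T_{\widehat b}(d)\ge\kappa/2,\qquad \widehat b\,\widehat b'\le b_0^2+2\sqrt\kappa\,n^{-a/2}\le2\kappa\,r_n(K,\kappa).
\end{equation}
Thus $|\widehat\alpha-\alpha|\le|T_{\widehat b}(\xi_0)|/T_{\widehat b}(d)\le4q_\delta r_n(K,\kappa)$. If $\sqrt\kappa<M'_\delta b_0$, then $r_n(K,\kappa)\ge(M_\delta')^{-2}$, and $|\widehat\alpha-\alpha|\le2$ suffices.
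\end{proof}

\begin{lemma}\label{lem:poly}
For each $b\in(0,1]$ there is a real polynomial $h_b$ of degree at most $C\log(e/b)$ that satisfies \eqref{eq:h}.
\end{lemma}

\begin{proof}
If $\tau<1$, then $\varrho\le1-c$, and a partial sum of $\sum_jx^j$ works.

Let $\tau>1$, so that $\varrho=\sqrt\tau$. Put $\mathcal E=[\lambda_-,\lambda_+]$ and $\mathcal F=[-\infty,-\eta]$. By the Schwarz--Christoffel formula, a positive multiple $\zeta$ of $\mathcal J$ maps the upper half-plane onto a rectangle
\[
\{0<\operatorname{Re}\zeta<\beta,\ 0<\operatorname{Im}\zeta<\pi\}.
\]
Here $\beta\asymp1$ and $\zeta(0)=a\beta$. The map sends $\mathcal F$ to the left side, $\mathcal E$ to the right side, and the rest of the real line to the horizontal sides.

For an integer $k\ge1$, the function $\cosh(k\zeta)$ is bounded and is real on $\R\setminus\mathcal E$. By reflection it is analytic on the Riemann sphere minus $\mathcal E$. The map $\lambda(x)=(1-x)(1-\tau/x)$ sends the disc $|x|<\varrho$ onto this domain, $[0,1-\ell]$ onto $\mathcal F$, and $1$ to $0$. Following \citet[Theorem 3.5]{Lu}, let
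\[
g(x)=\cosh\{k\zeta(\lambda(x))\}/\cosh(ka\beta).
\]
Then $g(1)=1$, $|g|\le2e^{-ka\beta}$ on $[0,1-\ell]$, and $|g|\le2e^{k(1-a)\beta}$ on the disc.

Take the least $k$ with $2e^{-ka\beta}/\ell\le b/(32C_0)$. The function $h=(1-g)/(1-x)$ is analytic on the disc and is within $b/(32C_0)$ of $1/(1-x)$ on $[0,1-\ell]$. By the maximum principle it is bounded by $Cb^{1-1/a}$.

Let $h_b$ be its de la Vall\'ee Poussin mean, obtained by multiplying the $j$-th Taylor coefficient by $\min\{1,(2-j/m)_+\}$. This is twice one Fej\'er mean minus another, so $\|h_b\|_\varrho\le3\sup|h|$. By Cauchy's estimates, $|h_b-h|\le\sup|h|\sum_{j>m}\varrho^{-j}$ on $[0,1]$. This is at most $b/(32C_0)$ for some $m\le C\log(e/b)$.
\end{proof}

We now prepare the variance bound. The assumptions imply $\|S\|\le C$ and $\E(e^\top\widetilde Z)^4\le C\|e\|^4$. By the Cauchy--Schwarz inequality it follows that $\Var(V^\top MV)\le C\|M\|_F^2$. Write
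\[
\Delta=VV^\top-S=\sum_s\varphi_sB_s,
\]
with finitely many orthonormal centered random variables $\varphi_s$ and constant symmetric matrices $B_s$. The variance bound and its dual form are
\begin{equation}\label{eq:bessel}
\sum_s\{\tr(B_sM)\}^2\le C\|M\|_F^2,\qquad \Bigl\|\sum_sx_sB_s\Bigr\|_F^2\le C\sum_sx_s^2 .
\end{equation}

Introduce indeterminates $t=(t_s)$ and put
\[
\Delta(t)=\sum_st_sB_s,\quad S(t)=S+n^{-1/2}\Delta(t),\quad A(t)=I-S_{XX}(t),\quad A=A(0)=I-\Sigma .
\]
Give the polynomials in $t$ the Fischer (Bargmann--Fock) inner product. Under it, distinct monomials are orthogonal and $\|\prod_st_s^{m_s}\|^2=\prod_sm_s!$. For vector-valued polynomials we sum over coordinates. The adjoint of multiplication by $t_s$ is $\partial_s=\partial/\partial t_s$. Writing $v^\circ=v-v(0)$, we have $\sum_s\|\partial_sv\|^2\le\deg(v)\|v^\circ\|^2$.

Vectors indexed by one block of $V$ are padded with zeros when needed. All polynomials in $t$ below have degree at most some $N\le C\log n$, so $N^5\le C\min\{n,K\}$. Define the derivatives $\nabla_{e,l}=\sum_s(B_se)_l\,\partial_s$ and the seminorms
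\[
[v]_1=\sup_{\|e\|=1}\|e^\top v^\circ\|,\qquad
[v]_2=\sup_{\|e\|=1}\Bigl(\sum_{l\le p}\|\nabla_{e,l}v\|^2\Bigr)^{1/2}.
\]

The next lemma converts variances into polynomial norms. Its proof separates a main term from a small exchange term, in the spirit of the intrinsic freeness of \citet{BBvH}.

\begin{lemma}\label{lem:fock}
Let $L$ be a constant matrix, $v$ a vector polynomial, and $k$ a polynomial in one variable.
\begin{itemize}
\item[(a)] For a polynomial $\Theta$ of degree at most $N$, $\Var\U[\Theta]\le2\|\Theta(S(t))^\circ\|^2$.
\item[(b)] $\|L\Delta(t)v\|^2\le C\{\|L\|_F^2+\|L\|^2\deg(v)\}\|v\|^2$.
\item[(c)] If $v$ has only $X$-coordinates and $\|e\|=1$, then $\|e^\top\Delta(t)v\|\le C\|v\|+[v]_2$.
\item[(d)] $\|k(A(t))v\|\le C\|k\|_\varrho\|v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $\Theta(S+M)=\sum_m\Theta_m(M,\dots,M)$ with $\Theta_m$ symmetric and $m$-linear. Substituting $V_iV_i^\top=S+\Delta_i$ shows that $\U[\Theta]$ is the sum over $m$ of the U-statistics with kernels $\Theta_m(\Delta_1,\dots,\Delta_m)$. Terms based on different sets of observations are uncorrelated. Hence
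\[
\Var\U[\Theta]=\sum_{m\ge1}\binom nm^{-1}\omega_m,\qquad \omega_m=\sum_{s_1,\dots,s_m}\Theta_m(B_{s_1},\dots,B_{s_m})^2 .
\]
On the other hand, $\|\Theta(S(t))^\circ\|^2=\sum_{m\ge1}m!\,n^{-m}\omega_m$. Finally, $\binom nm^{-1}\le2m!\,n^{-m}$ when $m^2\le n$.

(b), (c) The adjoint relation gives
\[
\Bigl\|\sum_st_sf_s\Bigr\|^2=\sum_s\|f_s\|^2+\sum_{r,s}\langle\partial_rf_s,\partial_sf_r\rangle .
\]
Take $f_s=LB_sv$. Let $L_i^\top$ be the rows of $L$, and let $j,l$ range over the coordinates on which $v$ is supported. The double sum equals $\sum_{i,j,l}\langle\nabla_{L_i,l}v_j,\nabla_{L_i,j}v_l\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:create}
\|L\Delta(t)v\|^2\le\langle v,\E[\Delta L^\top L\Delta]v\rangle+\sum_{i,l}\|\nabla_{L_i,l}v\|^2 .
\end{equation}
By the first part of \eqref{eq:bessel}, the first term is at most $C\|L\|_F^2\|v\|^2$. This proves (c). The second part of \eqref{eq:bessel}, applied to each coefficient of the polynomials, gives
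\begin{equation}\label{eq:exch}
\sum_{i,l}\|\nabla_{L_i,l}v\|^2\le C\|L\|^2\sum_s\|\partial_sv\|^2\le C\|L\|^2\deg(v)\|v^\circ\|^2,
\end{equation}
even if $l$ ranges over all coordinates. This proves (b).

(d) For $x=\Sigma^{-1/2}X$ and a unit vector $e$,
\[
e^\top\E[(xx^\top-I)^2]e=p-1+\operatorname{Cov}\{\|x\|^2,(e^\top x)^2\}\le p+C\sqrt p .
\]
On vector polynomials of degree at most $N$, let $\mathcal M$ be multiplication by $n^{-1/2}\Sigma^{-1/2}\Delta_{XX}(t)\Sigma^{-1/2}$, followed by deletion of the terms of degree $N+1$. By \eqref{eq:create} and \eqref{eq:exch}, $\|\mathcal M\|^2\le(p+C\sqrt p+CN)/n$. Put $\mathcal A=A-\Sigma^{1/2}\mathcal M\Sigma^{1/2}$. For polynomials $v,w$ of norm one,
\begin{align*}
|\langle w,\mathcal Av\rangle|&\le\|A^{1/2}w\|\|A^{1/2}v\|+\|\mathcal M\|\|\Sigma^{1/2}w\|\|\Sigma^{1/2}v\|\\
&\le\bigl\|A+\|\mathcal M\|\Sigma\bigr\|\le\varrho(1+Cn^{-1/2}).
\end{align*}
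The inequality of \citet{vN} states that $\|k(\mathcal A)\|\le\max_{|x|\le\|\mathcal A\|}|k(x)|$ for any Hilbert space operator. By the maximum principle applied to $k(x)/x^{\deg k}$ outside the disc, the right side is at most $(1+Cn^{-1/2})^N\|k\|_\varrho\le C\|k\|_\varrho$. Since $k(A(t))v$ has degree at most $N$, it equals $k(\mathcal A)v$.
\end{proof}

Part (b) loses a factor $\deg(v)$ when $L$ has one row. We avoid this loss by using (c), which requires control of
\[
\tn v=\|v\|+N^2[v]_1+[v]_2 .
\]
A \emph{factor} $\Phi$ is either a block of $S(t)$, with size $|\Phi|=1$, or a matrix $k(A(t))$, with size $|\Phi|=\|k\|_\varrho$. The size of a product is the product of the sizes. By Lemma \ref{lem:fock}(b) and (d), multiplication by a factor whose rows are indexed by $X$ has norm at most $C|\Phi|$. For a block whose rows are indexed by $Z$, the bound is $C(1+\sqrt{K/n})$.

For $k(x)=\sum_mc_mx^m$, put $k_{(j)}(x)=\sum_{m>j}c_mx^{m-j-1}$. Cauchy's estimates and $\varrho\ge1-\ell+c$ give
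\begin{equation}\label{eq:shift}
\|k_{(j)}\|_\varrho\le(j+2)\varrho^{-j-1}\|k\|_\varrho,\qquad \sum_{j\ge0}\|A\|^j\|k_{(j)}\|_\varrho\le C\|k\|_\varrho .
\end{equation}

\begin{lemma}\label{lem:factor}
(a) Let $\Phi$ be a product of at most three factors, all of which, except possibly the leftmost, have rows indexed by $X$. Then
\[
\|L\{\Phi(t)-\Phi(0)\}v\|\le C|\Phi|\,n^{-1/2}(\|L\|_F+\sqrt N\|L\|)\|v\| .
\]
(b) If $\Phi$ is a factor with rows indexed by $X$, then $\tn{\Phi v}\le C|\Phi|\,\tn v$.
\end{lemma}

\begin{proof}
(a) For a block this is Lemma \ref{lem:fock}(b). For $k(A(t))$, apply Lemma \ref{lem:fock}(b), (d) and \eqref{eq:shift} to the identity
\begin{equation}\label{eq:tele}
k(A(t))-k(A)=-n^{-1/2}\sum_{j\ge0}A^j\Delta_{XX}(t)\,k_{(j)}(A(t)).
\end{equation}
For a product, telescope so that the factors to the left of the differenced one are evaluated at $t=0$.

(b) Since $(\Phi v)^\circ=\Phi(0)v^\circ+\{\Phi(t)-\Phi(0)\}v$, part (a) gives
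\begin{equation}\label{eq:iso}
[\Phi v]_1\le C|\Phi|\bigl([v]_1+\sqrt{N/n}\,\|v\|\bigr).
\end{equation}
As $N^5\le Cn$, it remains to bound $[\Phi v]_2$. Fix a unit vector $e$. By both parts of \eqref{eq:bessel}, the constant matrices $M_l=\nabla_{e,l}\Delta(t)$ satisfy $\|M_l\|_F\le C$. Summing over their rows shows that, for any vector polynomial $w$,
\begin{equation}\label{eq:Ml}
\Bigl(n^{-1}\sum_{l\le p}\|M_lw\|^2\Bigr)^{1/2}\le C(\|w(0)\|+[w]_1).
\end{equation}
Now $\nabla_{e,l}(\Phi v)=\Phi\nabla_{e,l}v+(\nabla_{e,l}\Phi)v$, and the first term contributes at most $C|\Phi|[v]_2$. If $\Phi$ is a block, \eqref{eq:Ml} bounds the second term. If $\Phi=k(A(t))$, the second term is
\[
-n^{-1/2}\sum_{j<\deg k}k_{(j)}(A(t))\,(M_l)_{XX}\,A(t)^jv .
\]
By \eqref{eq:shift}, \eqref{eq:iso} and \eqref{eq:Ml}, it contributes at most
\[
C\|k\|_\varrho\sum_{j<N}(j+2)\varrho^{-j}\Bigl\{\|A\|^j\|v\|+\varrho^j\bigl([v]_1+\sqrt{N/n}\,\|v\|\bigr)\Bigr\}\le C\|k\|_\varrho\tn v .\qedhere
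\]
\end{proof}

\begin{lemma}\label{lem:var}
For $j=1,2$, let $h_j$ be a real polynomial of degree at most $C\log n$, and let $\xi_j$ be a linear combination of $d$ and $y$ with coefficients in $[-1,1]$. Put $H_j=1+\|h_j\|_\varrho$ and
\[
F_j(S)=S_{Z\xi_j}-S_{ZX}h_j(I-S_{XX})S_{X\xi_j}.
\]
Then
\[
\sd\U[F_1^\top F_2]\le C\Bigl\{\frac{H_1\|F_2(S)\|+H_2\|F_1(S)\|}{\sqrt n}+\frac{H_1H_2\sqrt K}n\Bigr\}.
\]
\end{lemma}

\begin{proof}
Regard $F_j=F_j(S(t))$ as a polynomial in $t$. In the first two steps we drop the index $j$ and write $\xi=c_\xi^\top V$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:F}
\tn{F^\circ}\le CH\sqrt{K/n}.
\end{equation}
Lemma \ref{lem:factor}(a), with $L=I_K$ and with $L=e^\top$, gives $\|F^\circ\|\le CH\sqrt{K/n}$ and $[F]_1\le CH\sqrt{N/n}$. Since $N^5\le CK$, only $[F]_2$ remains.

By the product rule, $\nabla_{e,l}F=n^{-1/2}\sum_m\pm\Phi_m(t)M_lw_m(t)$. With $\Pi_Z$ the projection on the $Z$-coordinates, counted as having size one, the pairs $(\Phi_m,w_m)$ are
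\begin{gather*}
(\Pi_Z,\ c_\xi),\qquad \bigl(\Pi_Z,\ h(A(t))S_{X\xi}(t)\bigr),\qquad \bigl(S_{ZX}(t)h(A(t)),\ c_\xi\bigr),\\
\bigl(S_{ZX}(t)h_{(i)}(A(t)),\ A(t)^iS_{X\xi}(t)\bigr),\qquad 0\le i<\deg h .
\end{gather*}
By \eqref{eq:shift} and Lemma \ref{lem:factor}(a),
\[
\sum_m|\Phi_m|\,\|w_m(0)\|\le CH,\qquad \sum_m|\Phi_m|\,[w_m]_1\le CHN^2\sqrt{N/n}.
\]
Split each term as
\[
\Phi_m(t)M_lw_m^\circ+\{\Phi_m(t)-\Phi_m(0)\}M_lw_m(0)+\Phi_m(0)M_lw_m(0).
\]
We bound the contribution of each of the three parts to $[F]_2$.
\begin{itemize}
\item By \eqref{eq:Ml}, the first contributes at most $C(1+\sqrt{K/n})HN^2\sqrt{N/n}\le CH\sqrt{K/n}$.
\item By Lemma \ref{lem:factor}(a) with $L=I_K$, the second contributes at most $C\sqrt{p/n}\,H\sqrt{K/n}$.
\item The third gives the constant term of $\nabla_{e,l}F$. By \eqref{eq:exch}, applied to the linear part of $F$, it contributes at most $C\|F^\circ\|$.
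\end{itemize}
This proves \eqref{eq:F}.

\emph{Step 2.} Put $\Lambda=n^{-1/2}\Pi_Z\Delta(t)\{c_\xi-h(A)S_{X\xi}\}$ and $R=F^\circ-\Lambda$. Telescoping $F^\top$ from the left and using \eqref{eq:tele} gives
\[
R^\top=n^{-1/2}\Bigl\{-\Delta_{\xi X}(t)h(A(t))+\sum_{i\ge0}S_{\xi X}A^i\Delta_{XX}(t)h_{(i)}(A(t))\Bigr\}S_{XZ}(t).
\]
By Lemma \ref{lem:fock}(c), Lemma \ref{lem:factor}(b) and \eqref{eq:shift},
\begin{equation}\label{eq:R}
\|R^\top w\|\le CHn^{-1/2}\tn w
\end{equation}
for $\R^K$-valued polynomials $w$. The polynomial $\Lambda$ is linear. Lemma \ref{lem:fock}(b) and \eqref{eq:exch} therefore give
\begin{equation}\label{eq:Lam}
\tn\Lambda\le CH\sqrt{K/n},\qquad \|\Lambda^\top w\|\le CHn^{-1/2}\|w\|\quad\text{if }\deg(w)\le1 .
\end{equation}

\emph{Step 3.} We have the identity
\[
(F_1^\top F_2)^\circ=R_2^\top\{F_1(S)+F_1^\circ\}+(R_1+\Lambda_1)^\top\{F_2(S)+\Lambda_2\}+\Lambda_2^\top F_1(S).
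\]
Bound each term by \eqref{eq:F}--\eqref{eq:Lam}, and apply Lemma \ref{lem:fock}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Bold letters denote data matrices with $n$ rows, and $G=\bX\bX^\top/n$. For a matrix function $P(\lambda)$ and a matrix $\bY$ with columns $\bY_j$, write $\langle\bY,P(G)\bY\rangle=\sum_{j,l}\bY_j^\top P_{jl}(G)\bY_l$. For $\tau>1$ put
\[
\eta_*=\eta+1/\log n,\qquad \mathcal E_*=[\lambda_--1/\log n,\ \lambda_++1/\log n].
\]
A matrix function is \emph{admissible of length $r$} if it equals
\begin{equation}\label{eq:adm}
\sum_{j=1}^rw_jw_j^\top\frac{\eta_j}{\lambda+\eta_j}\qquad\text{with all }\eta_j\ge\eta_* .
\end{equation}
We use one standard fact. Two centered Gaussian laws with precision matrices $\Omega_1,\Omega_2\succeq I$ have symmetrized Kullback--Leibler divergence at most $\|\Omega_1-\Omega_2\|_F^2/2$. By Pinsker's inequality their total variation distance satisfies
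\begin{equation}\label{eq:pinsker}
\TV\le\|\Omega_1-\Omega_2\|_F .
\end{equation}

\begin{proof}
We construct a prior under which $\alpha$ equals a fixed number $\alpha_*>0$, while the law of the data is nearly unchanged by $\by\mapsto-\by$.

\emph{Step 1: the family of laws.} Let $\tau>1$, and let $1/n\le\nu_2\le\nu_1\le1$ be chosen later. Lemma \ref{lem:Q} provides an admissible function of length $O(\log n)$,
\[
Q=\begin{pmatrix}\phi&\psi_1&\psi_2\\ \psi_1&\phi&\psi_3\\ \psi_2&\psi_3&\phi\end{pmatrix},
\]
and a constant $c_1\in(0,1/2]$ such that, for $j=1,2$,
\begin{gather}
\phi(0)=1,\qquad \psi_j(0)=c_1\nu_j^a,\qquad \psi_3(0)=\psi_1(0)\psi_2(0)/2,\label{eq:Q0}\\
0\le\phi\le1,\qquad |\psi_j|\le\nu_j,\qquad \Bigl|\psi_3-\frac{\psi_1\psi_2}{1+\phi}\Bigr|\le n^{-2}\qquad\text{on }\mathcal E_* .\label{eq:QE}
\end{gather}
For $u\in\R^{K_0}$, let $J_u$ be the $(K_0+2)\times3$ block diagonal matrix with blocks $u,1,1$. There are two cases.
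\begin{itemize}
\item[I.] If $K\ge c_Kn$, let $u$ range over $\R^K$ and put $P_u=I+J_uQJ_u^\top$.
\item[II.] Otherwise let $u$ range over $\{\pm K_0^{-1/2}\}^{K_0}$. Define $P_u$ by adding $\phi\cdot(I_{K_0}-uu^\top)$ to the upper left block of $I+J_uQJ_u^\top$. The other $K-K_0$ instruments are independent standard normal variables and are ignored below.
\end{itemize}
In both cases $P_u-I$ is admissible of length at most $Cn/\log^3n$, with nodes $\eta_j$ that do not depend on $u$. For each $u$, Lemma \ref{lem:prior} gives a prior on centered Gaussian laws of $(X,Y)$, where $Y=(Z^\top,d,y)^\top$. These laws have $S\preceq I$ and $\Var(Y\mid X)=P_u(0)^{-1}$. The mixture density of the data is proportional to
\begin{equation}\label{eq:mix}
f(\bX)\exp\{-\tfrac12\langle\bY,P_u(G)\bY\rangle\},
\end{equation}
where $f$ does not depend on $u$. With probability $1-o(1)$, uniformly in $u$, we have $\Sigma\succeq\ell I$ and the spectrum of $G$ lies in $\mathcal E_*$.

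If $\tau<1$, take instead the constant matrix $Q$ given by \eqref{eq:Q0} with $c_1=1/2$. Let $X\sim N(0,I)$ be independent of $Y\sim N(0,P_u^{-1})$. Then \eqref{eq:QE} holds on the whole line, and the rest of the proof is unchanged.

\emph{Step 2: the parameters.} In this step all functions are evaluated at zero. Block inversion of $P_u(0)$ gives
\[
\bigl(\theta(d),\theta(y)\bigr)=-\Sigma_Wu\,(\psi_1,\psi_2)\begin{pmatrix}2&\psi_3\\ \psi_3&2\end{pmatrix}^{-1}
=-\frac{\Sigma_Wu}{2(4-\psi_3^2)}\bigl(\psi_1(4-\psi_2^2),\ \psi_2(4-\psi_1^2)\bigr).
\]
So \eqref{eq:model} holds, for every $u$, with
\[
\alpha=\alpha_*:=\frac{\psi_2(4-\psi_1^2)}{\psi_1(4-\psi_2^2)},\qquad \frac{15}{16}\Bigl(\frac{\nu_2}{\nu_1}\Bigr)^a\le\alpha_*\le1 .
\]
Suppose that $\Sigma\succeq\ell I$ and $c\le\|u\|^2\le2$. Then $\Var(Y\mid X)\succeq I/5$, and hence $\kappa\ge c_0\nu_1^{2a}$ for a constant $c_0>0$. The coefficient matrix in the regression of $Y$ on $X$ has norm at most $\ell^{-1/2}$, so $S\succeq cI$. Because the law is Gaussian with $S\preceq I$, and $C_0\ge3$, it belongs to $\mathcal G(c_0\nu_1^{2a})$.

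In the next two steps we choose a prior on $u$. We write $\mathsf M_+$ for the resulting law of the data and $\mathsf M_-$ for its image under $\by\mapsto-\by$.

\emph{Step 3: Case I.} Give $u$ the density proportional to $e^{-K\|u\|^2/2}$ times the integral of \eqref{eq:mix}, which is a bounded function of $u$. The joint density of $u$ and the data is then proportional to $e^{-K\|u\|^2/2}$ times \eqref{eq:mix}. Here
\[
\langle\bY,P_u(G)\bY\rangle=\|\bY\|_F^2+\bigl\langle(\bZ u,\bd,\by),Q(G)(\bZ u,\bd,\by)\bigr\rangle .
\]
From now on $\phi$ and $\psi_j$ stand for $\phi(G)$ and $\psi_j(G)$. Given $(\bX,\bZ)$, the vector $(\sqrt Ku,\bd,\by)$ is centered Gaussian. Its precision matrix is at least $I$, and the first diagonal block is $I+\bZ^\top\phi\bZ/K$.

Let $\Gamma=\bZ\bZ^\top/K$. Under each law in the prior, $S_{ZZ}\preceq I$, and $S_{ZZ}$ differs from $I$ only in the direction $u$. Hence $\E\|\Gamma-I\|_F^2\le3n^2/K$. Also $\|\Gamma\|\le C$ with probability $1-o(1)$, by the singular value bound quoted in the proof of Lemma \ref{lem:prior}. The conditional covariance matrix of $\sqrt Ku$ lies between $(1+\|\Gamma\|)^{-1}I$ and $I$. Thus $c\le\|u\|^2\le2$ with probability $1-o(1)$, as required in Step 2.

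Integrate out $u$. Given $(\bX,\bZ)$, the vector $(\bd,\by)$ is centered Gaussian with precision at least $I$. The off-diagonal block of this precision matrix is
\[
\Omega_{dy}=\psi_3-\psi_1\Gamma(I+\phi\Gamma)^{-1}\psi_2 .
\]
We have
\[
(I+\phi)^{-1}-\Gamma(I+\phi\Gamma)^{-1}=(I+\phi)^{-1}(I-\Gamma)(I+\phi\Gamma)^{-1}.
\]
Moreover $\|(I+\phi\Gamma)^{-1}\|\le1+\|\Gamma\|$, because $0\preceq\Gamma(I+\phi\Gamma)^{-1}\preceq\Gamma$. By \eqref{eq:QE}, with probability $1-o(1)$,
\[
\|\Omega_{dy}\|_F\le C\nu_1\nu_2\|\Gamma-I\|_F+n^{-3/2}.
\]
The reflection preserves the law of $(\bX,\bZ)$ and only changes the sign of $\Omega_{dy}$. By \eqref{eq:pinsker},
\[
\TV(\mathsf M_+,\mathsf M_-)\le C\nu_1\nu_2\,n/\sqrt K+o(1).
\]
Since $\nu_1\sqrt{n/K}\le C$ in this case, it follows that
\begin{equation}\label{eq:TV}
\TV(\mathsf M_+,\mathsf M_-)\le C\sqrt n\,\nu_2\min\bigl\{1,\ \nu_1\sqrt{n/K_0}\bigr\}+o(1).
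\end{equation}

\emph{Step 4: Case II.} Let $u$ be uniform on its hypercube. The $Z$-block of $P_u$ is $(1+\phi)I$. Integrating $\bZ$ out of \eqref{eq:mix} shows that the law of $(\bX,\bd,\by)$ does not depend on $u$. Given $\bX$, the precision matrix of $(\bd,\by)$ is at least $I$, with off-diagonal block $\psi_3-\psi_1\psi_2(I+\phi)^{-1}$. By \eqref{eq:QE} and \eqref{eq:pinsker}, the reflection changes the law of $(\bX,\bd,\by)$ by $o(1)$ in total variation.

Put $m_1=(I+\phi)^{-1/2}\psi_1\bd$ and $m_2=(I+\phi)^{-1/2}\psi_2\by$. With probability $1-o(1)$, $\|m_j\|^2\le2n\nu_j^2$ for $j=1,2$. Under $\mathsf M_\pm$, given $(\bX,\bd,\by)$, the $K_0$ columns of $(I+\phi)^{1/2}\bZ$ are i.i.d.\ with law
\[
\tfrac12N(m,I)+\tfrac12N(-m,I),\qquad m=(m_1\pm m_2)/\sqrt{K_0}.
\]
The Fisher information matrix for $m$ in one column is at most $I$, as is seen by revealing the sign. The score is $x\tanh(m^\top x)-m$, and $|\tanh s|\le|s|$, so the information is also at most $C\|m\|^2I$ when $\|m\|\le1$.

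Along the path $m=(m_1+sm_2)/\sqrt{K_0}$, $-1\le s\le1$, the total information for $s$ is therefore at most
\[
C\|m_2\|^2\min\bigl\{1,\ (\|m_1\|^2+\|m_2\|^2)/K_0\bigr\}.
\]
The total variation distance between the endpoints is at most the integral of the square root of the information. Thus \eqref{eq:TV} holds in this case too.

\emph{Step 5: conclusion.} Choose
\[
\nu_1=\max\bigl\{(\kappa_0/c_0)^{1/(2a)},\ n^{-1/2}\bigr\},\qquad
\nu_2=\min\Bigl\{\nu_1,\ c_2\max\Bigl(n^{-1/2},\frac{\sqrt{K_0}}{n\nu_1}\Bigr)\Bigr\}.
\]
For a small constant $c_2>0$, \eqref{eq:TV} is at most $1/4$. This choice also gives $\alpha_*\ge c\,r_n(K_0,\kappa_0)$. The prior and its reflection put mass $1-o(1)$ on $\mathcal G(\kappa_0)$, with $\alpha=\alpha_*$ and $\alpha=-\alpha_*$, respectively. Any estimator satisfies
\[
\mathsf M_+(\widetilde\alpha\le0)+\mathsf M_-(\widetilde\alpha\ge0)\ge3/4 .
\]
Hence $\sup_{\mathcal G(\kappa_0)}\Pr\{|\widetilde\alpha-\alpha|\ge\alpha_*\}\ge3/8-o(1)$.
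\end{proof}

\begin{lemma}\label{lem:Q}
Let $\tau>1$ and $\nu_1,\nu_2\in[1/n,1]$. There is an admissible $Q$ of length $O(\log n)$ that satisfies \eqref{eq:Q0} and \eqref{eq:QE}.
\end{lemma}

\begin{proof}
Define $\zeta_*$, $\beta_*$ and $a_*$ as in \eqref{eq:a} and the proof of Lemma \ref{lem:poly}, with $\eta_*$ and $\mathcal E_*$ in place of $\eta$ and $\mathcal E$. The substitution $x=-\eta+(\eta+\lambda_-)\sin^2\vartheta$ shows that \eqref{eq:a} is a smooth function of $(\eta,\lambda_-,\lambda_+)$. Hence $a_*=a+O(1/\log n)$, and $\nu_j^{a_*}\asymp\nu_j^a$.

For $j=1,2$, let $k_j=\lceil\log(1/\nu_j)/\beta_*\rceil$ and
\[
\chi_j=e^{-k_j\beta_*}\cosh\{k_j(\beta_*-\zeta_*)\}.
\]
This function is real on $(-\eta_*,\infty)$, so it extends analytically to $\mathcal D=\mathbb C\setminus(-\infty,-\eta_*]$. It satisfies $|\chi_j|\le1$ on $\mathcal D$, $|\chi_j|\le\nu_j$ on $\mathcal E_*$, and $\chi_j(0)\ge e^{-k_ja_*\beta_*}/2\ge2c_1\nu_j^a$ for a constant $c_1$. Scale it down so that $\chi_j(0)=2c_1\nu_j^a$.

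On $\mathcal D$, put
\[
s=\sqrt{1+\lambda/\eta_*},\qquad \phi=1/s,\qquad \chi_0=1,\qquad \chi_3=\frac{\chi_1\chi_2}{2(1+s)},
\]
and $\psi_j=\phi\chi_j/2$ for $j=1,2,3$. Then $\psi_3=\psi_1\psi_2/(1+\phi)$, and \eqref{eq:Q0} holds. Each $\chi_j$ is an analytic function of $s$ in the right half-plane, bounded by one and real for $s>0$. Poisson's formula gives, for $\lambda\ge0$ and $j=0,\dots,3$,
\[
\phi(\lambda)\chi_j(\lambda)=\frac1\pi\int_{\R}\frac{\sigma_j(x)}{s^2+x^2}\,dx
=\int_{\R}\frac{\eta(x)}{\lambda+\eta(x)}\,\sigma_j(x)\,\varpi(dx).
\]
Here $\sigma_0=1$, $|\sigma_j|\le1$, $\eta(x)=\eta_*(1+x^2)$, and $\varpi$ is the standard Cauchy law. The $3\times3$ symmetric matrix with unit diagonal and off-diagonal entries $\sigma_j(x)/2$ is positive semidefinite. It only remains to make $\varpi$ discrete.

Let $\bar\lambda=\lambda_++1$. For $0\le\lambda\le\bar\lambda$,
\[
\Bigl|\frac{\eta(x)}{\lambda+\eta(x)}-\sum_{m<M}\frac{\eta(x)(\bar\lambda-\lambda)^m}{(\bar\lambda+\eta(x))^{m+1}}\Bigr|\le\Bigl(\frac{\bar\lambda}{\bar\lambda+\eta_*}\Bigr)^M\le n^{-3}
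\]
for some $M=O(\log n)$. By the theorem of \citet{Ri}, the integrals of $m$ integrable functions under a probability measure are reproduced by a probability measure with at most $m+1$ atoms. Apply this to the functions $\sigma_j(x)$ and $\sigma_j(x)\eta(x)(\bar\lambda+\eta(x))^{-m-1}$, for $j\le3$ and $m<M$. Replacing $\varpi$ by the resulting measure makes $Q$ admissible of length $O(\log n)$. It preserves $Q(0)$ and the bounds $0\le\phi\le1$ for $\lambda\ge0$, and it changes each entry by at most $2n^{-3}$ on $\mathcal E_*$. Before the replacement we had $|\psi_j|\le\nu_j/2$ on $\mathcal E_*$ for $j=1,2$, so \eqref{eq:QE} follows.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $\tau>1$, and let $P-I$ be admissible of length $r\le Cn/\log^3n$. There is a prior on centered Gaussian laws of $(X,Y)$ with the following properties.
\begin{itemize}
\item[(a)] Each law has covariance matrix at most $I$, and $\Var(Y\mid X)=P(0)^{-1}$.
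\item[(b)] The mixture density of $n$ observations is proportional to $f(\bX)\exp\{-\frac12\langle\bY,P(G)\bY\rangle\}$, where $f$ is integrable and depends only on $\eta_1,\dots,\eta_r$.
\item[(c)] With probability $1-o(1)$, uniformly in $P$, we have $\Sigma\succeq\ell I$ and the spectrum of $G$ lies in $\mathcal E_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=(w_1,\dots,w_r)$ collect the vectors in \eqref{eq:adm}. For $U=(u_1,\dots,u_r)\in\R^{p\times r}$, give $(X,Y)$ the density
\[
\mathcal Z(U)^{-1}\exp\bigl\{-\tfrac12\bigl(\|X\|^2+\|Y\|^2+\|U^\top X-D^\top Y\|^2\bigr)\bigr\}.
\]
Then (a) holds, since $P(0)=I+DD^\top$. Give $U$ the prior density proportional to $\mathcal Z(U)^n\exp(-\frac n2\sum_j\eta_j\|u_j\|^2)$. This is proper because $\mathcal Z$ is bounded. The factor $\mathcal Z(U)^n$ cancels from the joint density, and
\[
\int e^{-\frac12\|\bX u_j-\bY w_j\|^2-\frac n2\eta_j\|u_j\|^2}du_j\ \propto\ \det(I+G/\eta_j)^{-1/2}\,e^{-\frac12\eta_j(\bY w_j)^\top(G+\eta_jI)^{-1}\bY w_j}.
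\]
This proves (b).

For (c), put $J=I+D^\top D$ and $\widetilde U=UJ^{-1/2}$. Integrating out $Y$ gives $\Sigma=(I+\widetilde U\widetilde U^\top)^{-1}$. Write $\bX=\Xi\Sigma^{1/2}$, where $\Xi$ is a standard Gaussian matrix independent of $U$. If $\Pi$ projects on the range of $U$, then $I-\Pi\preceq\Sigma\preceq I$.

For $m\ge n$, the singular values of an $n\times m$ standard Gaussian matrix lie in $[\sqrt m-\sqrt n-x,\sqrt m+\sqrt n+x]$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS}. Apply this to $\Xi$ and to $\Xi(I-\Pi)$ with $x=\log n$. This proves the claim about $G$.

It remains to show that $\|\widetilde U\|^2\le1/\ell-1$. The joint density of $(\widetilde U,\bX)$ is proportional to
\[
\exp\bigl\{-\tfrac12\|\bX\|_F^2-\tfrac12\|\bX\widetilde U\|_F^2-\tfrac n2\tr(\widetilde U\Psi\widetilde U^\top)\bigr\},\qquad \Psi=J^{1/2}\operatorname{diag}(\eta_j)J^{1/2}\succeq\eta_*I .
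\]
So, given $\bX$, the matrix $\widetilde U$ is centered Gaussian with covariance at most $I_r\otimes\Upsilon$, where $\Upsilon=(\bX^\top\bX+n\eta_*I)^{-1}$. Increasing the covariance of a centered Gaussian vector stochastically increases any norm of it \citep{And}. For a $p\times r$ standard Gaussian matrix $\Xi'$, the inequality of \citet{Go} gives $\E\|\Upsilon^{1/2}\Xi'\|\le\sqrt{\tr\Upsilon}+\sqrt{r\|\Upsilon\|}$. With Gaussian concentration and $\|\Upsilon\|\le C/n$, we obtain
\[
\|\widetilde U\|\le\sqrt{\tr\Upsilon}+O_p(\sqrt{r/n}).
\]

The matrix $\bX-\Xi$ has rank at most $r$. By interlacing,
\[
\tr\Upsilon=\tr(\Xi^\top\Xi+n\eta_*I)^{-1}+O(r/n).
\]
By the Marchenko--Pastur law, with the rate in \citet[Theorem 1.1]{HLNV}, the last trace equals $\omega(\eta_*)+O_p(n^{-1/2})$, where $\omega(x)>0$ solves
\[
\frac\tau\omega-\frac1{1+\omega}=x .
\]
By the definition of $\eta$, we have $\omega(\eta)=1/\ell-1$. Also $\omega'\le-c$ near $\eta$. Therefore
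\[
\|\widetilde U\|^2\le\frac1\ell-1-\frac c{\log n}+O_p(\log^{-3/2}n).
\]
None of these bounds depends on the $w_j$ or the $\eta_j$, and (c) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ci}}

\begin{proof}
Work on the event of probability at least $1-\delta$ from the proof of Theorem \ref{thm:upper}. The first inequality in \eqref{eq:event} says that $\alpha\in\mathcal C(q_\delta)$. If $\sqrt\kappa\ge M_\delta'b_0$, then \eqref{eq:den} bounds the diameter by $2q_\delta\widehat b\,\widehat b'/T_{\widehat b}(d)\le8q_\delta r_n(K,\kappa)$. Otherwise the diameter is at most $2\le2(M_\delta')^2r_n(K,\kappa)$.

For the converse, apply Theorem \ref{thm:lower} to the estimator that equals the infimum of the confidence set when this is finite, and zero otherwise. Whenever the set covers $\alpha$, the error of this estimator is at most the diameter of the set.
\end{proof}

\end{document}
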